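# The Optimal Weight of Time-integrated Optimal Transport: A Decay Exponent and a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-integrated Optimal Transport (TiOT) compares two time series by maximizing a $p$-Wasserstein distance over the weight that balances features against time. We ask what the maximizing weight $w_n$ measures when the series are two independent runs, of length $n$, of one stationary process. Above a dimension threshold, we prove that $1-w_n$ is the local exponent at which the distance decays with $n$. Consequently, the logarithmic average of $w_n$ converges almost surely to $s/(s+1)$, where $s$ is the dimension of the marginal law. The process may be dependent or chaotic, and its law may be fractal. For positive Hölder densities on a box of dimension $d\ge2$, and in the absence of near-repetitions, the weight itself converges to $d/(d+1)$ for every $p\ge1$. An analogous limit holds on non-lattice self-similar sets. Counterexamples show that the threshold for general laws is sharp and that the averaging cannot always be removed.

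## 1 Introduction

The cost of matching two random point clouds is governed by the dimension of the space they fill. This principle goes back to Beardwood, Halton and Hammersley [7], Dudley [10], and Ajtai, Komlós and Tusnády [1]. Rates are now known for very general laws [9, 23]. Exact constants are known for independent samples from many Euclidean densities [2, 3, 6, 13, 15, 24].

A time series becomes a point cloud once each observation is tagged with its time. Transport distances between such clouds need a weight that balances features against time [22, 25]. Nguyen, Chu and Toh [20] proposed to choose the weight that maximizes the distance, in the spirit of robust optimal transport [21]. Their method therefore returns two numbers, a distance and a weight. *What does the weight say about the data?*

For two stationary ergodic series with different marginal laws, it says little. The transport cost converges to a positive multiple of the weight, so the maximizer tends to $1$. For two runs of the same process, the limiting cost vanishes for every weight, and the maximizer is decided by sampling fluctuations alone. We show that it nevertheless obeys a deterministic law.

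**Our contributions.** Let $D_n$ and $w_n$ be the TiOT distance and weight for two independent runs of length $n$.

- We prove an integrated form of the identity $-\,d\log D_n/d\log n=1-w_n$ (Theorem 2.5). For $p=1$, it needs no regularity of the marginal law, and its hypothesis is also necessary for independent observations (Proposition 5.1).
- We deduce that the logarithmic average of $w_n$ tends to $s/(s+1)$, where $s$ is the dimension of the marginal law (Theorem 2.6). The limit does not depend on the dynamics, the ambient dimension or the units.
- We prove that $w_n$ itself converges for Hölder densities and non-lattice self-similar sets, and find the limiting cost for every weight (Theorem 4.1). On lattice sets $w_n$ can fail to converge, and on disconnected sets of low dimension it tends to $1$ (Section 5).

To our knowledge, the asymptotics of the weight have not been studied. The closest results are exact matching formulas. For independent observations and $p=2$, the value $d/(d+1)$ can be extracted from them by rescaling coordinates, using [24] for $d\ge4$ and [2] for $d=1$. See [16] for the status of other exponents. These formulas do not cover dependent observations or fractal laws, and Theorem 2.5 holds even when no limiting constant exists. Dimension has been estimated from Wasserstein distances at two sample sizes [8]; our identity shows that TiOT computes the corresponding slope internally.

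Several ideas are borrowed. Nets of dual potentials go back to [10], and matching with a bounded cost is treated in [19]. The lattice/non-lattice distinction appears in Lalley's work on self-similar travelling salesman tours [18]. The main new step is a symmetrization of Kantorovich potentials (Lemma 3.3).

**Structure of the paper.** Section 2 derives the main laws from a locality property, which is proved in Section 3. Section 4 treats convergence without averaging. Section 5 gives counterexamples, and Section 6 concludes.

**Notation.** Fix $p\in[1,\infty)$. We write $|\cdot|$ for the $\ell_p$ norm, $B(y,\ell)$ for a closed ball, and $\mathcal W_p$ for the Wasserstein distance. Constants $c,C>0$ may depend on $p$ and on the process.

**Definition 1.1 (fading memory).** Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d. A process $X_k=G((\xi_{k+j})_{j\in\mathbb Z})$ has *fading memory* if $G$ takes values in a compact set $K\subset\mathbb R^d$ and, for some $\vartheta<1$,
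$$|G(\xi)-G(\xi')|\le C\vartheta^m\quad\text{whenever }\xi_j=\xi'_j\text{ for all }|j|<m. \tag{1.1}$$

Examples include bounded i.i.d. sequences, stable ARMA processes with bounded innovations, random iterations of finitely many contractions, and orbits of the baker's map. Throughout, $X$ has fading memory and marginal law $\mu$, and $Y$ is an independent copy. Freezing the distant innovations gives a stationary $O(\log n)$-dependent process within distance $1/n$ of $X$. We call it the *finite-memory approximation*.

**Definition 1.2 (dimension).** Let $N(\ell)$ be the number of balls of radius $\ell$ needed to cover $K$. The law $\mu$ is *$s$-dimensional* if, for $\ell\le1$, we have $N(\ell)\le C\ell^{-s}$, and $\mu(B(y,\ell))\le C\ell^s$ for all $y$ in a fixed set of positive $\mu$-measure. It has *quantization dimension $s$* if
$$e_m:=\inf_{|S|\le m}\int\operatorname{dist}(y,S)\,d\mu(y)=m^{-1/s+o(1)}.$$

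We use the standard multiscale bound [9, 23]. For probability measures on a fixed bounded set and $0\le J\le\infty$,
$$\mathcal W_p^p(\alpha,\beta)\le C\Big(2^{-Jp}+\sum_{k=0}^J2^{-kp}\sum_{Q\in\mathcal Q_k}|\alpha(Q)-\beta(Q)|\Big), \tag{1.2}$$
where $\mathcal Q_k$ is the family of dyadic cubes of side $2^{-k}$.

## 2 The optimal weight of Time-integrated Optimal Transport

**Definition 2.1 (TiOT [20]).** Let $\alpha_n=\frac1n\sum_{i\le n}\delta_{(X_i,i/n)}$ and $\beta_n=\frac1n\sum_{i\le n}\delta_{(Y_i,i/n)}$. For $w\in[0,1]$, put
$$P_n(w)=\mathcal W_{p,w}^p(\alpha_n,\beta_n)=\min_{\pi\in S_n}\frac1n\sum_{i=1}^n\Big(w|X_i-Y_{\pi i}|^p+(1-w)\Big|\frac{i-\pi i}{n}\Big|^p\Big).$$
The TiOT distance is $D_n=\max_wP_n(w)^{1/p}$, and $w_n$ is any measurable choice of maximizer.

We work under one of the following conditions.

- **(A)** $p=1$ and $\sqrt n\,\mathbb ED_n\to\infty$.
- **(A′)** $p=1$ and $\mu$ has quantization dimension $s>1$.
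- **(B)** $\mu$ is $s$-dimensional with $s>2p-1$.
- **(C)** $K$ is a bi-Lipschitz image of $[0,1]^s$, where $s\ge2$ is an integer, and $\mu$ is the image of a density bounded above and away from zero. Here $p$ is arbitrary.

Laws satisfying (C) are $s$-dimensional. The next lemma shows that (A′) implies (A).

**Lemma 2.2.** *Under (A′), $\mathbb ED_n=n^{-1/(s+1)+o(1)}$.*

*Proof.* See Appendix A. ∎

In $P_n$, the number $n$ is both the length of the series and the unit of time. We separate these roles and also allow a truncation of the cost.

**Definition 2.3.** For $u>0$ and $0<\ell\le\infty$, let
$$F_n^\ell(u)=\min_{\pi\in S_n}\frac1n\sum_{i=1}^n\min\Big\{|X_i-Y_{\pi i}|^p+\Big|\frac{i-\pi i}{u}\Big|^p,\ \ell^p\Big\},\qquad \Phi^\ell(u)=\inf_n\mathbb EF_n^\ell(u).$$
We omit the superscript when $\ell=\infty$.

The sequence $n\mathbb EF_n^\ell(u)$ is subadditive, so the infimum is a limit. For $0<w<1$,
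$$P_n(w)=wF_n\big(n(w/(1-w))^{1/p}\big). \tag{2.1}$$

**Proposition 2.4 (locality).** *For every $a>0$, we have $F_n(an)/\Phi(an)\to1$. The convergence is in probability under (A), and almost sure under (A′), (B) or (C). In the last three cases, $\Phi(u)=u^{-p/(s+1)+o(1)}$.*

The proof occupies Section 3.

### 2.1 The weight as a decay exponent

**Theorem 2.5.** *For every integer $L\ge2$,*
$$\log\frac{D_n}{D_{Ln}}-\sum_{k=n}^{Ln-1}\frac{1-w_k}{k}\longrightarrow0. \tag{2.2}$$
*The convergence is in probability under (A), and almost sure under (A′), (B) or (C).*

*Proof.* All limits are taken in the stated mode. For $v>0$ and $0<w<1$, define
$$\bar P_v(w)=w\,\Phi\big(v(w/(1-w))^{1/p}\big),\qquad \Delta(v)^p=\sup_w\bar P_v(w).$$
Then $\Phi(v)/2\le\Delta(v)^p\le\Phi(v)$.

Both $\log F_n(u)$ and $\log\Phi(u)$ are $p$-Lipschitz in $\log u$. Proposition 2.4 and (2.1) therefore give $P_n/\bar P_n\to1$ uniformly on compact subsets of $(0,1)$. To handle the endpoints, put $w^\varepsilon=\varepsilon+(1-2\varepsilon)w$. Comparing the two coefficients of the cost gives
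$$P(w^\varepsilon)\ge(1-2\varepsilon)P(w)\qquad\text{for }P=P_n\text{ and }P=\bar P_n. \tag{2.3}$$
It follows that $D_n/\Delta(n)\to1$ and $\bar P_n(w_n^\varepsilon)\ge(1-2\varepsilon-o(1))\Delta(n)^p$.

The substitution $u=v(w/(1-w))^{1/p}$ shows that
$$\Delta(v)^{-p}=\inf_{u>0}\frac{1+(v/u)^p}{\Phi(u)}.$$
Hence $\Lambda(t)=-\log\Delta(e^t)$ is nondecreasing and 1-Lipschitz. Choosing $u=n(w/(1-w))^{1/p}$ in the infimum gives, for every real $h$,
$$\Delta(ne^h)^{-p}\le\frac{w+(1-w)e^{ph}}{\bar P_n(w)}.$$
Take $w=w_n^\varepsilon$ and $t=\log n$. Since $\varepsilon$ is arbitrary, Hoeffding's lemma yields
$$\Lambda(t+h)-\Lambda(t)\le\tfrac1p\log\big(w_n+(1-w_n)e^{ph}\big)+o(1)\le(1-w_n)h+ph^2+o(1).$$
We use this with both signs of $h$. For fixed $0<h\le1$, there are random $\varepsilon_n\in[0,1]$ tending to zero such that
$$\frac{\Lambda(t+h)-\Lambda(t)}h-ph-\varepsilon_n\le1-w_n\le\frac{\Lambda(t)-\Lambda(t-h)}h+ph+\varepsilon_n.$$

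Each difference quotient lies in $[0,1]$ and is $(2/h)$-Lipschitz in $t$. Its integral over an interval differs by at most $h$ from the increment of $\Lambda$ there. Summing with weights $1/k$, we obtain for all $n<n'$
$$\Big|\sum_{k=n}^{n'-1}\frac{1-w_k}k-\log\frac{\Delta(n)}{\Delta(n')}\Big|\le Ch\Big(1+\log\frac{n'}n\Big)+\frac C{hn}+\sum_{k=n}^{n'-1}\frac{\varepsilon_k}k. \tag{2.4}$$
Take $n'=Ln$. The last sum tends to zero; under (A), this follows from $\mathbb E\varepsilon_k\to0$. Letting $h\to0$ and using $D_n/\Delta(n)\to1$ proves (2.2). ∎

### 2.2 The weight as a dimension

**Theorem 2.6.** *Under (A′), (B) or (C), almost surely,*
$$\frac1{\log n}\sum_{k=1}^n\frac{w_k}k\longrightarrow\frac s{s+1}.$$

*Proof.* Apply (2.4) between $1$ and $n$, and divide by $\log n$. Proposition 2.4 gives $\Delta(n)=n^{-1/(s+1)+o(1)}$. Let $n\to\infty$ and then $h\to0$. ∎

**Corollary 2.7.** *Let $p=1$ and $X_k=S_{\xi_k}(X_{k-1})$, where finitely many similarities $S_i$ have ratios $\rho_i<1$, satisfy the open set condition, and are drawn with probabilities $b_i>0$. If $\sum_i\sqrt{b_i\rho_i}>1$, the logarithmic average of $w_n$ converges almost surely to the root of*
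$$\sum_i(b_i\rho_i)^w=1.$$

*Proof.* By Graf and Luschgy [14], the quantization dimension $s$ exists and solves $\sum_i(b_i\rho_i)^{s/(s+1)}=1$. The hypothesis says that $s>1$. ∎

For the chaos game on the Sierpiński gasket, the limit is $\log3/\log6$.

**Remark 2.8.** Our conditions are invariant under invertible linear maps, so the choice of units is irrelevant. Theorems 2.5 and 2.6 also hold with the Z-score normalization of [20], provided no coordinate is constant. Indeed, by Lemma 3.1 below, using empirical rather than population moments moves the points by $O(n^{-1/2})$ in probability and by $O(\sqrt{\log n/n})$ almost surely. This is negligible against $\Delta(n)$ in the respective cases.

## 3 Locality of the transport cost

In this section, $a$ ranges over a compact subset of $(0,\infty)$. We equip $Z=K\times[0,1]$ with the metric
$$\mathsf d((x,t),(y,t'))=(|x-y|^p+a^{-p}|t-t'|^p)^{1/p}.$$
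We abbreviate $F^\ell=F_n^\ell(an)$. This is the optimal transport cost between $\alpha_n$ and $\beta_n$ for $c_\ell=\min(\mathsf d,\ell)^p$.

**Lemma 3.1 (concentration).** *Let $V$ be a function of $(X_i,Y_i)_{i\le n}$. Suppose that moving one observation by $\delta$ changes $V$ by at most $\frac bn\min(1,\delta/\lambda)$. Then $V-\mathbb EV$ is sub-Gaussian with parameter $Cb\log(e+1/\lambda)/\sqrt n$.*

*Proof.* By (1.1), changing the innovation $\xi_j$ changes $V$ by at most $b_j=\frac bn\sum_{i=1}^n\min(1,C\vartheta^{|i-j|}/\lambda)$. With $B=C\log(e+1/\lambda)$, we have $b_j\le bB/n$ and $\sum_jb_j\le bB$. Thus $\sum_jb_j^2\le b^2B^2/n$, and likewise for the innovations of $Y$. McDiarmid's inequality applies, since $V$ is a uniform limit of functions of finitely many innovations. ∎

**Lemma 3.2 (locality of the truncated cost).** *We have $\mathbb EF^\ell\le\Phi^\ell(an)+a\ell^p\,\Phi(an)^{1/p}$.*

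*Proof.* Take an optimal permutation for $F_{n'}^\ell(an)$, with $n'\gg n$. Cut $\{1,\dots,n'\}$ into blocks of length $n$, using an independent uniform offset. A pair of cost $c_i<\ell^p$ is separated with probability at most $|i-\pi i|/n\le ac_i^{1/p}$.

Dissolve the separated pairs and all pairs of cost $\ell^p$. Rematch their endpoints inside each block, at cost at most $\ell^p$ per pair. By Jensen's inequality, the expected cost per point increases by at most $a\ell^p(\mathbb EF_{n'}(an))^{1/p}$. There are at least $n'/n-2$ complete blocks, each of expected total cost at least $n\mathbb EF^\ell$. Let $n'\to\infty$. ∎

It remains to show that truncation loses little. We halve the truncation level repeatedly. Fix $\ell$, and put $\tau=\ell^p$ and $\ell'=2^{-1/p}\ell$.

Let $\mathcal A$ be the convex set of pairs $(f,g)$ of functions on $Z$ that are bounded by $\tau/2$, are $p\ell^{p-1}$-Lipschitz, and satisfy $f(z)-g(z')\le\mathsf d(z,z')^p$. Kantorovich duality gives a pair with $F^\ell=\int f\,d\alpha_n-\int g\,d\beta_n$ and
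$$f(z)=\min_{z'\in Z}\{g(z')+c_\ell(z,z')\},\qquad g(z')=\max_{z\in Z}\{f(z)-c_\ell(z,z')\}.$$
These formulas imply $\min g\le f\le g\le\max f\le\min g+\tau$. After subtracting a constant, this *optimal pair* belongs to $\mathcal A$.

For $0<\theta\le1$ and a function $h$ on $Z$, define
$$V(f,g,h)=\int\big[f-\theta(f-h-\tfrac\tau8)_+\big]d\alpha_n-\int\big[g+\theta(h-g-\tfrac\tau8)_+\big]d\beta_n,$$
and let $U(h)=\sup_{(f,g)\in\mathcal A}V(f,g,h)$. The penalty favors potentials that follow the profile $h$. The next lemma says that no profile is much better than zero.

**Lemma 3.3 (symmetrization).** *Let $\lambda\le\ell$. Let $\mathcal H$ be a deterministic finite set of functions that are bounded by $\tau$ and $(C\tau/\lambda)$-Lipschitz. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\max_{h\in\mathcal H}U(h)\le U(0)+C\tau\log(e+1/\lambda)\sqrt{\frac{\log|\mathcal H|+x}n}.$$

*Proof.* The functional $V$ is jointly concave, so $U(h)+U(-h)\le2U(0)$. Replacing $(f,g,h)$ by $(-g,-f,-h)$ and exchanging $\alpha_n$ with $\beta_n$ preserves both $\mathcal A$ and $V$. Since $(X,Y)$ and $(Y,X)$ have the same law, $\mathbb EU(h)=\mathbb EU(-h)$. Hence $\mathbb E[U(h)-U(0)]\le0$. Apply Lemma 3.1 to $U(h)-U(0)$ with $b=C\tau$, and take a union bound. ∎

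From now on, $q=s+1$.

**Lemma 3.4 (truncation).**

*(i) For fixed $\ell>0$, we have $\mathbb E(F^\infty-F^\ell)=O(n^{-1/2})$.*

*(ii) Assume (B) or (C), and put $r=n^{-1/q}$. For every small $\eta>0$ there is $\gamma>0$ such that, for $\ell=r^{1-\eta}$, we have $F^\infty-F^\ell\le Cr^{p+\gamma}$ with probability $1-O(n^{-p-2})$.*

*Proof.* Since $F^\ell=F^\infty$ for $\ell\ge\operatorname{diam}Z$, it suffices to bound $F^\ell-F^{\ell'}$ at each intermediate level. There are boundedly many levels in (i), and $O(\log n)$ in (ii). In (ii), we use $x=(p+3)\log n$ at every level.

*Part (i) and case (B).* Take $\theta=1$. Weak duality gives
$$V(f,g,0)=\int\min(f,\tau/8)\,d\alpha_n-\int\max(g,-\tau/8)\,d\beta_n\le F^{\ell'},$$
so $U(0)\le F^{\ell'}$.

Let $\mathcal H$ be a $\tau/8$-net, in the uniform norm, within the set of $p\ell^{p-1}$-Lipschitz functions bounded by $\tau/2$. Rounding values on a $c\ell$-net of $Z$ gives $\log|\mathcal H|\le CN(c\ell)/\ell$. For the optimal pair and $h$ within $\tau/8$ of $f$, both penalties vanish, because $g\ge f$. Thus $F^\ell\le\max_{\mathcal H}U$. With probability at least $1-e^{-x}$, we obtain
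$$F^\ell-F^{\ell'}\le C\ell^p\log(e+1/\ell)\sqrt{\frac{N(c\ell)/\ell+x}n}.$$
Integrating the tail proves (i). Under (B), for $\ell\ge r^{1-\eta}$, the right side is at most
$$C(\log n)^{3/2}r^p(r/\ell)^{q/2-p}\le r^{p+\eta(q/2-p)-o(1)}.$$
This proves (ii), since $q>2p$.

*Case (C).* Identify $Z$ with $[0,1]^q$ by the bi-Lipschitz map. Let $\delta$ be a power of $1/2$ of order $r\log n$, and call the dyadic cubes of side $\delta$ *cells*. Appendix B shows that, with probability $1-O(n^{-p-2})$:

- every cell has $\alpha_n$-mass and $\beta_n$-mass between $c\delta^q$ and $C\delta^q$;
- some matching $\pi_0$ of the two samples has all edges of length at most $\delta$.

We work on this event and take $\theta=8\delta^p/\tau$, which is at most $1$ for large $n$.

**Step 1: the zero profile.** Suppose that $f(z)-g(z')\le\mathsf d(z,z')^p$ everywhere. Let $T$ be the projection of $\mathbb R$ onto $[-\tau/4,\tau/4]$. Both $T$ and $\operatorname{Id}-T$ are nondecreasing and 1-Lipschitz. Hence $(Tf,Tg)$ is dual feasible for $F^{\ell'}$.

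On an edge $(z,z')$ of $\pi_0$, the loss $(f-Tf)(z)-(g-Tg)(z')$ is at most $\delta^p$. It is positive only if $f(z)>\tau/4$ or $g(z')<-\tau/4$. In that case, the penalty on the edge is at least $\theta\tau/8=\delta^p$. Therefore $V(f,g,0)\le F^{\ell'}$.

**Step 2: a profile for the optimal pair.** For an atom $z$ of $\alpha_n$, let $e(z)^p$ be the truncated cost of its edge in an optimal matching. Then $\int e^p\,d\alpha_n=F^\ell\le\delta^p$. The dual constraint is tight on this edge, and $\min(\mathsf d,\ell)$ is a metric. Thus, for atoms $z,z'$ of $\alpha_n$ in equal or touching cells,
$$f(z')-f(z)\le C\delta(\delta+e(z))^{p-1}.$$
Let $f_Q$ be the $\alpha_n$-average of $f$ on the cell $Q$, and write $Q\sim Q'$ for touching cells. Averaging the last inequality and using Jensen's inequality gives
$$\sum_Q\int_Q|f-f_Q|\,d\alpha_n+\delta^q\sum_{Q\sim Q'}|f_Q-f_{Q'}|\le C\delta^p. \tag{3.1}$$

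Let $R\in[\delta,1]$ be dyadic. The $L^1$ Poincaré inequality on a grid of side $R/\delta$ has constant $CR/\delta$. It gives a function $h_0$, constant on dyadic cubes of side $R$ and bounded by $\tau/2$, with
$$\delta^q\sum_Q|f_Q-h_0(Q)|\le CR\delta^{p-1}.$$
Round its values toward zero to multiples of $R\delta^{p-1}$. Let $h(z)$ be the average of the rounded function over the cube of side $\delta$ centered at $z$, intersected with $Z$. Then $h$ is $(C\tau/\delta)$-Lipschitz and belongs to a deterministic set $\mathcal H$ with $\log|\mathcal H|\le CR^{-q}\log n$.

By (3.1), we still have $\delta^q\sum_Q\sup_Q|f_Q-h|\le CR\delta^{p-1}$. Dual feasibility gives $g\ge f_Q-C\delta^p$ on $Q$. Hence $\int(f-h)_+d\alpha_n+\int(h-g)_+d\beta_n\le CR\delta^{p-1}$, and
$$F^\ell\le V(f,g,h)+C\theta R\delta^{p-1}. \tag{3.2}$$

**Step 3: the choice of $R$.** Put $\varepsilon=\eta/(2q)$. Let $R$ be the largest power of $1/2$ not exceeding $\min(1,\tau r^{1-p+\varepsilon})$. Since $\tau\ge r^{p-\eta}$, we have $R\ge\delta$ for large $n$. The error in (3.2) is at most $r^{p+\varepsilon-o(1)}$.

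If $R=1$, then $h$ is constant, and Step 1 gives $V(f,g,h)=V(f-h,g-h,0)\le F^{\ell'}$. If $R<1$, then Step 1, Lemma 3.3 and $q\ge3$ give
$$V(f,g,h)-F^{\ell'}\le C(\log n)^{3/2}\tau(r/R)^{q/2}\le r^{p-\eta/4-o(1)}(r^p/\tau)^{q/2-1}\le r^{p+\eta/4-o(1)}.$$
Summing over the levels completes the proof. ∎

*Proof of Proposition 2.4.* Under (A), Lemmas 3.2 and 3.4(i) give, for every fixed $\ell$,
$$\Phi(an)\le\mathbb EF_n(an)\le(1+a\ell)\Phi(an)+O(n^{-1/2}).$$
Since $\mathbb EF_n(an)\asymp\mathbb ED_n\gg n^{-1/2}$ and $\ell$ is arbitrary, $\mathbb EF_n(an)\sim\Phi(an)$. By Lemma 3.1, the fluctuations of $F_n(an)$ are sub-Gaussian with parameter $Cn^{-1/2}$. This settles (A). Lemma 2.2 and the Borel–Cantelli lemma settle (A′).

Now assume (B) or (C). Given $Y_j=y$, a union bound shows that
$$\mathbb P\big(\text{some }(X_i,i/u)\text{ is within }\ell\text{ of }(y,j/u)\big)\le(2u\ell+1)\,\mu(B(y,\ell)). \tag{3.3}$$
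For $u\ge1$ and $\ell=cu^{-1/q}$, this is at most $1/2$ for a set of $y$ of fixed positive measure. Therefore $\Phi(u)\ge cu^{-p/q}$.

Take $r=n^{-1/q}$ and $\ell=r^{1-\eta}$, with $\eta$ small. Lemma 3.4(ii) gives $\Phi(an)\le\mathbb EF^\infty\le C\ell^p$, which proves the claimed exponent. The error in Lemma 3.2 is then at most $C\ell^{p+1}\le Cr^{p+1/2}$. Taking $\gamma\le1/2$, we obtain
$$\Phi^\ell(an)\le\Phi(an)\le\mathbb EF^\infty\le\mathbb EF^\ell+Cr^{p+\gamma}\le\Phi^\ell(an)+Cr^{p+\gamma}. \tag{3.4}$$
By Lemma 3.1, $F^\ell$ has sub-Gaussian fluctuations with parameter $C\ell^pn^{-1/2}\log n\le Cr^{p+1/2}$. Lemma 3.4(ii) and the Borel–Cantelli lemma now give $F^\infty-\Phi(an)=o(r^p)$ almost surely. ∎

## 4 Convergence of the weight

We now exclude near-repetitions by assuming that, for some $\chi>0$,
$$\sup_{k\ge1}\mathbb P(|X_0-X_k|\le\ell)\le C\ell^\chi\qquad(\ell>0). \tag{N}$$

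Consider finitely many similarities $S_i$ of $(\mathbb R^d,|\cdot|)$, with ratios $\rho_i<1$, that satisfy the open set condition. Their attractor has dimension $s$, where $\sum_i\rho_i^s=1$. Its *natural measure* $\sigma=\sum_i\rho_i^s(S_i)_\#\sigma$ satisfies $\sigma(B(y,\ell))\asymp\ell^s$ on the attractor for $\ell\le1$ [17]. The system is *non-lattice* if the numbers $\log\rho_i$ generate a dense subgroup of $\mathbb R$.

**Theorem 4.1.** *Assume (N) and one of the following:*

*(i) $K$ is a box of dimension $s=d\ge2$, and $\mu$ has a positive Hölder density on $K$;*

*(ii) $K$ is a non-lattice self-similar set of dimension $s>2p-1$, and $\mu=\sigma$.*

*Then there is $\kappa\in(0,\infty)$, depending only on $\mu$ and $p$, such that almost surely*
$$n^{p/(s+1)}P_n(w)\longrightarrow\kappa\,w^{s/(s+1)}(1-w)^{1/(s+1)}\quad\text{uniformly on }[0,1].$$
*In particular, $w_n\to s/(s+1)$ almost surely.*

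For example, two independent uniformly started orbits of the baker's map give $w_n\to2/3$ for every $p$. Condition (N) holds because the expanding coordinate $x$ is sent to $2^kx$ modulo $1$, and $(2^k-1)x$ is uniform modulo $1$.

The proof uses a Poisson model. For two finite configurations in $\mathbb R^{d+1}$, let $M^\ell$ be the minimum cost of a partial matching, where an edge costs its length to the power $p$ and an unmatched point costs $\ell^p/2$. For the points $(X_i,i/u)$ and $(Y_i,i/u)$, $i\le n$, it equals $nF_n^\ell(u)$. The following properties are immediate:

- $M^\ell$ is subadditive under unions, and optimal edges have length at most $\ell$;
- adding a point changes $M^\ell$ by at most $\ell^p/2$;
- moving a point by $\delta$ changes $M^\ell$ by at most $p\ell^{p-1}\delta$.

For a finite measure $\nu$, take two independent Poisson processes of intensity $\nu\otimes dt$ on $\mathbb R^d\times[0,T]$. Put $\Gamma^\ell(\nu)=\lim_{T\to\infty}\mathbb EM^\ell/T$. The limit exists by subadditivity, and $\Gamma^\ell$ is subadditive in $\nu$. If $S$ is a similarity of ratio $\rho$, the map $(x,t)\mapsto(Sx,\rho t)$ gives
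$$\Gamma^\ell(S_\#\nu)=\rho^{p-1}\Gamma^{\ell/\rho}(\rho\nu). \tag{4.1}$$

**Lemma 4.2 (Poisson comparison).** *Assume (N), and (B) or (C). For every small $\eta>0$ there is $\gamma>0$ such that, with $r=u^{-1/q}$ and $u\to\infty$,*
$$\Phi(u)=u^{-1}\Gamma^\ell(u\mu)+O(r^{p+\gamma})\qquad\text{uniformly for }r^{1-\eta}\le\ell\le r^{1-4\eta}.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.1.* By Proposition 2.4, (2.1) and (2.3), it suffices to show that $u^{p/q}\Phi(u)$ has a finite limit depending only on $\mu$ and $p$. Positivity follows from (3.3). Throughout, $\ell=r^{1-2\eta}$ with $\eta$ small.

*Natural measures.* Let $\mu=\sigma$. Subadditivity and (4.1) give
$$\Gamma^\ell(u\sigma)\le\sum_i\rho_i^{p-1}\Gamma^{\ell/\rho_i}(u\rho_i^q\sigma).$$
Put $\zeta_i=-\log\rho_i$ and $z(t)=e^{pt}\Phi(e^{qt})$. For large $t$, Lemma 4.2 turns this into
$$z(t)\le\sum_i\rho_i^sz(t-\zeta_i)+Ce^{-\gamma t}.$$
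Since $\sum_i\rho_i^se^{\gamma\zeta_i}>1$, the function $\tilde z(t)=z(t)+C'e^{-\gamma t}$ satisfies the same inequality without the error term when $C'$ is large. It is therefore bounded on $[0,\infty)$. It is also Lipschitz there, because $\log z$ is Lipschitz.

The nonnegative function $J(t)=\sum_i\rho_i^s\int_{t-\zeta_i}^t\tilde z$ is eventually nonincreasing, so it has a limit $J_\infty$. Any locally uniform limit $z_\infty$ of translates $\tilde z(\cdot+t_j)$, with $t_j\to\infty$, consequently satisfies $z_\infty(t)=\sum_i\rho_i^sz_\infty(t-\zeta_i)$. In the non-lattice case, bounded uniformly continuous solutions of this equation are constant, by the Choquet–Deny theorem [11, Chapter XI]. The constant must be $J_\infty/\sum_i\rho_i^s\zeta_i$. By the Arzelà–Ascoli theorem, $z$ converges to this value $\kappa_\sigma$. Lemma 4.2 shows that it does not depend on the dynamics. This proves (ii).

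*Hölder densities.* A box is tiled by one copy of ratio $1/2$ and several copies of ratio $1/6$. This system is non-lattice, and $\sigma$ is the uniform law. An i.i.d. uniform sequence satisfies (C) and (N), so the preceding argument applies to it for every $p$.

Write $\mu=\varphi\sigma$, with $\varphi$ Hölder of exponent $b$. Tile $K$ by copies $Q$ of ratio $R\asymp r^{1/4}$, and let $\varphi_Q$ be the average of $\varphi$ on $Q$. Only points within $\ell$ of a tile boundary can be matched across tiles. The properties of $M^\ell$ and (4.1) therefore give
$$\Gamma^\ell(u\mu)=\sum_QR^{p-1}\Gamma^{\ell/R}(u\varphi_QR^q\sigma)+O\big(u\ell^p(R^b+\ell/R)\big).$$
The error is $o(ur^p)$ for small $\eta$. With $r_Q=(u\varphi_QR^q)^{-1/q}$, we have $\ell/R\asymp r_Q^{1-8\eta/3}$. Thus Lemma 4.2 for the uniform law applies to every term, and
$$u^{p/q}\Phi(u)\longrightarrow\kappa_\sigma\int\varphi^{1-p/q}\,d\sigma.\qquad∎$$

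**Remark 4.3 (scalar series).** Let $X$ be i.i.d. uniform on $[0,1]$. Replacing the times by uniform order statistics moves the points by $O(n^{-1/2})$ in mean square and produces i.i.d. samples in a square. For $p=1$, the rate $\sqrt{\log n/n}$ of [1] then gives (A). For $p=2$, the mean cost on a rectangle $\Omega$ is asymptotic to $|\Omega|\log n/(2\pi n)$ [2]. Hence $\mathbb EP_n(w)\sim\sqrt{w(1-w)}\log n/(2\pi n)$ for $0<w<1$. The Poincaré inequality gives $\operatorname{Var}\sqrt{P_n(w)}=O(1/n)$, so $w_n\to1/2$ in probability.

## 5 Sharpness of the results

In this section, the observations are i.i.d.

### 5.1 Necessity of condition (A)

**Proposition 5.1.** *Let $p=1$, and suppose that $\mu$ is not a point mass. Then (2.2) holds in probability if and only if (A) holds.*

*Proof.* Suppose that $\sqrt n\,\mathbb ED_n\le C$ along a subsequence, and let $n\le k\le2n$. By Kantorovich–Rubinstein duality, $kF_k(n)$ is the norm of a sum of $k$ independent centered measures. Jensen's inequality and subadditivity give
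$$k\,\mathbb ED_k\le k\,\mathbb EF_k(n)\le2n\,\mathbb EF_n(n)\le C\sqrt n.$$

Choose a probability measure $\mu_1\le2\mu$ with $b=\mathcal W_1(\mu_1,\mu)>0$. Replace each $X_i$, $i\le n$, independently with probability $M/\sqrt n$, by a sample from $\mu_1$. Mark the resulting quantities by primes. The likelihood ratio has second moment at most $e^{M^2}$, so (2.2) would also hold for the modified series.

Consider the signed measure
$$\frac k{\sqrt n}(\alpha_k'-\alpha_k)-M(\mu_1-\mu)\otimes\operatorname{Unif}[0,n/k].$$
Its expected total variation is at most $4M$. Its integral against any fixed Lipschitz function tends to zero in $L^2$, uniformly in $k$. Using a finite net of test functions, its Kantorovich–Rubinstein norm therefore tends to zero in mean. For large $n$, it follows that
$$\mathbb E\sup_w\Big|\frac k{\sqrt n}P_k'(w)-Mbw\Big|\le C,$$
with $C$ independent of $M$. Thus $\mathbb E(1-w_k')\le C/M$, while $D_n'/D_{2n}'$ is close to $2$ with high probability when $M$ is large. This contradicts (2.2) for $L=2$. The converse is Theorem 2.5. ∎

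### 5.2 Collapse below the threshold

**Proposition 5.2.** *Let $p>1$ and $N(\ell)\le C\ell^{-s}$ for $\ell\le1$, with $s<2p-1$. Suppose that $K$ is a disjoint union of two compact sets of positive mass. Then $w_n\to1$ in probability, while $D_n$ has exact order $n^{-1/(2p)}$ in probability. In particular, (2.2) fails.*

*Proof.* Displacements of order $n^{-1/2}$ are negligible at this scale. As in Remark 4.3, we may therefore treat $\alpha_n$ as an i.i.d. sample from $\nu=\mu\otimes dt$. Let $\mu_n,\tilde\mu_n$ be the feature marginals of $\alpha_n,\beta_n$.

Fix a dyadic $\varepsilon$. Let $\alpha'$ have the same mass as $\alpha_n$ on each cube of side $\varepsilon$ and be proportional to $\nu$ there. Only the finer levels contribute to (1.2), so
$$\mathbb E\mathcal W_p^p(\alpha_n,\alpha')\le Cn^{-1/2}\sum_{2^{-k}<\varepsilon}2^{-k(p-q/2)}\le C\varepsilon^{p-q/2}n^{-1/2}.$$
The same bound holds between $\mu_n$ and the feature marginal $\mu'$ of $\alpha'$. Above each of the finitely many feature cubes of side $\varepsilon$, the distribution function of time under $\alpha'$ is within $O_{\mathbb P}(n^{-1/2})$ of the uniform one. Hence $\mathcal W_p(\alpha',\mu'\otimes dt)=O_{\mathbb P}(n^{-1/2})$.

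Letting $\varepsilon\to0$ gives $\mathcal W_p(\alpha_n,\mu_n\otimes dt)=o_{\mathbb P}(n^{-1/(2p)})$, and likewise for $\beta_n$. Therefore
$$\sup_w\big|P_n(w)^{1/p}-w^{1/p}\mathcal W_p(\mu_n,\tilde\mu_n)\big|=o_{\mathbb P}(n^{-1/(2p)}).$$
Finally, $\mathcal W_p^p(\mu_n,\tilde\mu_n)$ has exact order $n^{-1/2}$ in probability. The upper bound follows from (1.2). The lower bound follows from the central limit theorem for the mass that must cross the gap. ∎

Cantor measures thus show that the threshold in (B) cannot be lowered. For $p=2$, uniform noise on one square gives $w_n\to2/3$, whereas uniform noise on two disjoint squares gives $w_n\to1$.

### 5.3 Oscillation on lattice sets

**Proposition 5.3.** *For every $p\ge1$ and $s>2p-1$, there is a self-similar law satisfying (B) for which $w_n$ does not converge in probability.*

*Proof.* Fix an integer $d>s$. For a large integer $b$, put $\rho=b^{-d/s}$. Let $\mu$ be the natural measure of the maps $x\mapsto\rho x+j/b$, where $j\in\{0,\dots,b-1\}^d$. Constants below do not depend on $b$.

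Put $\ell_k=\rho^{k-1}/b$ and $u_k=b^{dk}/\ell_k$. The $b^{dk}$ cubes of generation $k$ are at least $\ell_k/2$ apart. Using (3.3) with radius $\ell_k/8$ gives $\Phi(u_k)\ge c\ell_k^p$.

Note that $b^{dj}\ell_j^s=b^{d-s}$ for all $j$. For $\ell_j\le\ell<\ell_{j-1}$, covering each cube of generation $j-1$ gives
$$N(\ell)\le C\big(b^{d(j-1)}+b^{dj}(\ell_j/\ell)^d\big)\le Cb^{d-s}\ell^{-s}.$$
For $\rho^k\le\ell\le\ell_k$, we have $N(\ell)\le Cb^{dk}$. Take $n=\lceil Lu_k\rceil$. Summing over dyadic $\ell$ in (1.2), and using $1/2<p<q/2$, we obtain
$$\Phi(n)\le C\rho^{kp}+C\sum_{\rho^k\le\ell\le1}\ell^p\sqrt{\frac{N(\ell)}{\ell n}}\le C\ell_k^p\big((\rho b)^p+L^{-1/2}\big).$$

If $w_n$ converged, its limit would be $s/q$ by Theorem 2.6. Then (2.4) would give $\Delta(Lv)/\Delta(v)\to L^{-1/q}$. Since $\Phi/2\le\Delta^p\le\Phi$, this implies
$$L^{-p/q}\le C\big((\rho b)^p+L^{-1/2}\big).$$
This is false if we choose first $L$ and then $b$ large, because $p/q<1/2$ and $\rho b\to0$. ∎

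## 6 Conclusions

For two runs of a stationary process above the dimension threshold, the weight selected by TiOT records how fast the distance decays, and hence the dimension of the data. For general laws with $p>1$, the threshold is $2p-1$; below it, a gap in the support can make TiOT discard time altogether. For regular connected laws, dimension two suffices for every $p$.

We have not treated unbounded observations, general laws of dimension exactly $2p-1$, or dependent scalar series with $p>1$. In the last case, Remark 4.3 suggests the limit $1/2$ for positive densities on an interval.

## Appendix A. Proof of Lemma 2.2

We estimate $F_n(n)$, which lies between $D_n$ and $2D_n$. Put $M=\lceil n^{s/(s+1)}\rceil$.

*Lower bound.* We use radii familiar from facility location [5]:
$$\ell(y)=\sup\{\ell:\ \ell\,\mu(B(y,\ell))\le1/(8n)\}.$$
If $\ell(y)\ge2/n$, then (3.3), with $u=n$ and radius $\ell(y)/2$, is at most $1/2$. Hence $\mathbb EF_n(n)\ge\frac14(\int\ell\,d\mu-2/n)$.

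Select points $y_1,y_2,\dots$ of $K$ greedily. A point $y$ is eligible while $B(y,3\ell(y))$ misses all previously selected balls $B(y_i,3\ell(y_i))$. At each step, choose an eligible point whose radius is at most twice the infimum over eligible points. Since $\ell(y)\ge1/(8n)$, the process stops after some number $m$ of steps.

Every $y\in K$ then has a center $y_j$ with $\ell(y_j)\le2\ell(y)$ and $|y-y_j|\le9\ell(y)$. Thus $e_m\le9\int\ell\,d\mu$. Moreover, $\ell(y)\ge\ell(y_i)/9$ on $K\cap B(y_i,2\ell(y_i))$, since otherwise a different center would lie in $B(y_i,3\ell(y_i))$. By the definition of $\ell(y_i)$, each of these disjoint balls contributes at least $1/(144n)$ to $\int\ell\,d\mu$. Therefore
$$144\int\ell\,d\mu\ge\max(e_m,m/n)\ge\min(e_M,M/n)=n^{-1/(s+1)+o(1)}.$$

*Upper bound.* Pass to the finite-memory approximation, with marginal $\mu'$. Apply (1.2) down to scale $1/n$. At a level of side $\ell\ge1/n$, put $v_Q=\ell\mu'(Q)$ for each feature cube $Q$. The number of points in a space-time cube above $Q$ has mean at most $2nv_Q$ and variance at most $Cnv_Q\log n$. The expected contribution of this level is thus at most
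$$C\sum_Q\min\big(v_Q,\sqrt{v_Q\log n/n}\big).$$

Arrange the $v_Q$ in decreasing order. All but $Cm$ cubes are at distance at least $\ell$ from a given $m$-point set, so $\sum_{j>Cm}v_j\le e_m+1/n$. The terms with $j>CM$ therefore contribute at most $n^{-1/(s+1)+o(1)}$. For dyadic $m\le M$, the Cauchy–Schwarz inequality bounds the terms with $Cm<j\le2Cm$ by
$$C\sqrt{m(e_m+1/n)\log n/n}\le n^{o(1)}\sqrt{M^{1-1/s}/n}=n^{-1/(s+1)+o(1)}.$$
The first $C$ terms contribute $O(\sqrt{\log n/n})$. There are $O(\log n)$ levels and $O(\log n)$ values of $m$, which proves the bound. ∎

## Appendix B. Proof of the sampling estimates in Lemma 3.4

We use [12, Theorem 1.1]. Let $\nu$ have a density bounded above and away from zero on $[0,1]^q$, with $q\ge3$. For every $A$, the empirical measure of $k$ i.i.d. samples is within $C_A(\log k/k)^{1/q}$ of $\nu$ in $\mathcal W_\infty$, except with probability $O(k^{-A})$.

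Take $m=\lceil C\log n\rceil$ and split the indices into residue classes modulo $2m$. Within one class, resample the innovations at distance at least $m$ separately for each observation. By (1.1), this moves each observation by at most $1/n$. It produces $k\asymp n/\log n$ independent observations of law $\mu$.

Replace their times by the order statistics of $k$ independent uniform variables. By the Dvoretzky–Kiefer–Wolfowitz inequality, this moves the times by $O(\log n/\sqrt n)$, except with probability $O(n^{-p-3})$. The resulting empirical measure is that of an i.i.d. sample from $\nu=\mu\otimes dt$.

Apply the quoted theorem to every class, and mix the couplings. With probability $1-O(n^{-p-2})$,
$$\mathcal W_\infty(\alpha_n,\nu)+\mathcal W_\infty(\beta_n,\nu)\le Cr(\log n)^{2/q}=o(\delta).$$
The bounds on cell masses follow by shrinking and enlarging each cell. The triangle inequality and Birkhoff's theorem provide $\pi_0$. ∎

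## Appendix C. Proof of Lemma 4.2

By (3.4) with $n=\lceil u\rceil$, and monotonicity in $\ell$, we may replace $\Phi(u)$ by $\Phi^\ell(u)$. We compare $\mathbb EM^\ell$ for series of length $n'$ with its Poisson counterpart on $[0,n'/u]$. All errors below are divided by $n'$ and are uniform in $n'$.

First, replace both series by $m$-dependent stationary approximations within distance $1/u$, where $m=O(\log u)$. Let $\mu'$ be their marginal. Replace each Poisson process by $\bigcup_i\Pi_i\times\{i/u\}$, where the $\Pi_i$ are independent Poisson processes of intensity $\mu'$. These changes can be coupled so that points move by $O(1/u)$. They cost $O(\ell^{p-1}/u)$.

Next, partition $\mathbb R^d$ by a uniformly shifted grid of cubes $Q$ of side $R=r^{1/2}$. Let $M_Q$ be $M^\ell$ computed from the points whose features lie in $Q$. An optimal edge is cut with probability at most $C\ell/R$. Replacing $M^\ell$ by $\sum_QM_Q$ therefore costs $O(\ell^{p+1}/R)$ in either model.

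Finally, fix the grid and replace $X_i$ by $\Pi_i$, one index at a time, in the manner of the Chen–Stein method [4]. At step $i$, let $\mathcal X$ consist of the Poisson points with earlier indices and the observations with later indices. Let $\mathcal X'$ omit the indices $i+1,\dots,i+m$. Then $X_i$ is independent of $\mathcal X'$ and the second sample jointly.

Write $\partial_xM_Q$ for the increment caused by adding $(x,i/u)$. It is bounded by $\ell^p/2$. It takes the same value at $\mathcal X$ and $\mathcal X'$ unless an omitted point lies in $Q$. Hence the expected increments caused by $X_i$ and by $\Pi_i$ both equal $\int_Q\mathbb E\,\partial_xM_Q(\mathcal X')\,d\mu'(x)$, up to
$$C\ell^p\Big(\sum_{k=1}^m\mathbb P(X_0\in Q,\ X_k\in Q)+(m+1)\mu'(Q)^2\Big).$$
Here $\mu'(Q)^2=\mathbb P(X_0\in Q,\ X_{m+1}\in Q)$. By (N), the sum of these errors over $Q$ is $O(\ell^pmR^\chi)$. Repeat the replacement for $Y$.

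Since $q>2$ and $\ell\le r^{1-4\eta}$, the total error satisfies
$$\ell^{p-1}/u+\ell^{p+1}/R+\ell^pR^\chi\log u=O(r^{p+\gamma})$$
for sufficiently small $\eta$ and $\gamma$. Letting $n'\to\infty$ completes the proof. ∎
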